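# Forecast Distributions in Present Value Models: A Converse to the Engel–West Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Consider an exchange rate equal to the expected present value of fundamentals, with discount factor $b$. The law of the fundamentals and other predictors is given, but the information of investors is not. This paper asks which forecast error distributions can arise. (1) Under exponential moment conditions, a family of error distributions indexed by the predictors arises exactly if and only if an explicit function is a moment generating function. A conditional form of West's variance bound is the first of the resulting inequalities. (2) Suppose also that the predictors are uniformly ergodic, or follow a stable vector autoregression on which the family depends in a Lipschitz way. Then every mean-zero family whose average variance is below the long-run variance of fundamentals is reproduced within $e^{-c/(1-b)}$ for $b$ near one. Neither the threshold nor the exponential order can be improved. (3) A weaker approximation holds for families that depend on past exchange rates. Hence the Engel–West explanation of the Meese–Rogoff puzzle does not extend to intervals. Even Gaussian random walk fundamentals can shorten forecast intervals by any factor while their value for point forecasting vanishes.

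KEY WORDS interval forecasting; present value; variance bounds; exchange rates; information structures

## INTRODUCTION

Consider forecasting an exchange rate determined by

$$s_t=(1-b)\sum_{j\ge0}b^jE[f_{t+j}\mid\mathcal F_t],\tag{1}$$

where $f_t$ denotes fundamentals and $\mathcal F_t$ the information of investors. Meese and Rogoff (1983) found that fundamentals do not improve on the no-change point forecast. Engel and West (2005) showed that (1) predicts this finding when fundamentals are a linear integrated process and $b$ is near one; see also West (2012).

Wu (2012) asked whether the puzzle extends to forecast intervals. His premise was that (1) supplies a point forecast but too little to determine an interval. He therefore estimated the conditional error distribution $F(\varepsilon|x)$ nonparametrically, and in several cases obtained shorter intervals than the random walk gives. Wang and Wu (2012) report related evidence. Two theoretical questions remain. Which $F(\varepsilon|x)$ are compatible with (1)? And can gains in interval length survive in the Engel–West limit?

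The error distribution is not completely free. The variance bounds of Shiller (1981), LeRoy and Porter (1981), West (1988) and Engel (2005) hold whatever investors know. Bergemann *et al.* (2015) and Chahrour and Ulbricht (2023) characterize what is possible across information structures in linear Gaussian economies. These results concern second moments. Clark (1973) showed that an uneven flow of information produces non-normal returns, and Monroe (1978) that every semimartingale is a time-changed Brownian motion. Their constructions do not hold the calendar-time law of fundamentals fixed, and they involve no discounting. To my knowledge, the restrictions that (1) places on the whole forecast distribution have not been characterized.

Theorem 1 characterizes them at every $b$, for error distributions that depend on predictors with a given law and have exponential moments. The restrictions form an infinite sequence of inequalities that is necessary and sufficient. Theorem 2 shows, under standard dynamic assumptions, that once the variance bound holds strictly all the remaining restrictions together are exponentially weak in $1/(1-b)$. In this sense a zero conditional mean and one variance inequality exhaust what the model says about the forecast error. Theorem 3 gives a weaker approximation for heavy tails and for predictors such as $s_t-f_t$.

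The proofs draw on the intertwining idea of Rogers and Pitman (1981), the saddlepoint method of Daniels (1954), the argument behind Cramér's (1936) decomposition theorem, and Skorokhod embedding. The new step is to reduce the choice of information to a balance equation for the law of one scalar, and to solve this equation.

The next section sets up the model. The third section states the theorems, the fourth applies them to the Meese–Rogoff puzzle, and the fifth concludes. The Appendix contains all proofs.

## FORECAST ERRORS IN THE PRESENT VALUE MODEL

### Information structures

Let the predictors $\{X_t\}$ be a stationary Markov chain on a Polish space, with kernel $P$ and marginal law $\pi$. Any stationary process can be written this way by taking its past as the state. Let $\Delta f_t=g(X_t)$ have mean zero and finite variance. Write $\mathcal G_t=\sigma(X_j:j\le t)$ and

$$N\equiv 1/(1-b).$$

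An *information structure* is a stationary process $\{X_t,I_t\}$ in which $\{X_t\}$ has the given law. The signals $I_t$ are otherwise arbitrary, and $\mathcal F_t=\sigma(X_j,I_j:j\le t)$.

Put $U_t=\sum_{j\ge1}b^j\Delta f_{t+j}$. Then (1) reads $s_t=f_t+E[U_t|\mathcal F_t]$, which gives the error correction model

$$s_{t+1}-s_t=\frac{1-b}{b}(s_t-f_t)+\varepsilon_{t+1},\qquad E[\varepsilon_{t+1}|\mathcal F_t]=0.\tag{2}$$

Let $\bar s_t$ and $u_t$ be the exchange rate and forecast error when investors know only $\mathcal G_t$. Thus $u_t=u(X_{t-1},X_t)$ is determined by $b$ and the law of the predictors. Let $Z_t=s_t-\bar s_t$. Subtracting the two versions of (2) and solving forward,

$$Z_t/b+\varepsilon_{t+1}=u_{t+1}+Z_{t+1},\tag{3}$$

$$R_t\equiv\sum_{j\ge1}b^ju_{t+j}=Z_t+\sum_{j\ge1}b^j\varepsilon_{t+j},\qquad Z_t=E[R_t|\mathcal F_t].\tag{4}$$

Taking variances in (4) gives the bound of West (1988):

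$$E\varepsilon_t^2\le Eu_t^2.\tag{5}$$

### Forecast rules

A *rule* is a measurable family $F(\cdot|x)$ of mean-zero distributions. Let $v(x)$ be the variance of $F(\cdot|x)$ and $M(\theta|x)$ its moment generating function, and put $\bar v=\int v\,d\pi$.

The rule is *attainable* if, under some information structure, $\varepsilon_{t+1}$ has law $F(\cdot|X_t)$ given $\mathcal F_t$. It is equivalent to condition on the observed history of $(X_j,s_j-f_j)$, because reducing $\mathcal F_t$ to that history leaves the exchange rate unchanged.

The distance of a rule from the model is

$$\delta_b(F)\equiv\inf\Big\{E\,W_2^2\big(\mathcal L(\varepsilon_{t+1}|\mathcal F_t),\,F(\cdot|X_t)\big)\Big\}^{1/2}.$$

The infimum is over information structures and $\mathcal L$ denotes a law. The Wasserstein distance $W_2$ is the $L_2$ distance between quantile functions. Hence $\delta_b$ measures the error in interval endpoints, averaged over coverage levels.

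## THEORETICAL PROPERTIES

**Assumptions 1.** (Conditions on fundamentals)

1. The chain $\{X_t\}$ is ergodic.
2. As $b\to1$, $u_t$ converges in $L_2$ to a limit $u_t^1$, and $\sigma^2\equiv E(u_t^1)^2>0$.

**Assumption 2.** (Exponential moments) There are $\theta_0>0$ and $K<\infty$ such that, for all $x$,

$$E[e^{\theta_0|u_1|}\mid X_0=x]\le K,\qquad \int e^{\theta_0|\varepsilon|}F(d\varepsilon|x)\le K.$$

**Remark 1.** The convergence in Assumption 1.2 holds whenever $\sum_{j\ge0}\|E[\Delta f_j|\mathcal G_0]-E[\Delta f_j|\mathcal G_{-1}]\|_2<\infty$. In standard models, including those of Assumption 3 below, $\sigma^2$ is the long-run variance of $\Delta f_t$.

For complex $\theta$ near zero, define

$$\Phi_b(\theta|x)\equiv E\left[\prod_{j\ge1}\frac{\exp(b^j\theta u_j)}{M(b^j\theta|X_{j-1})}\;\middle|\;X_0=x\right].\tag{6}$$

This function involves only $b$, the law of the predictors and the proposed rule.

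**Theorem 1.** (Characterization of attainable rules) *Fix $b\in(0,1)$ and suppose Assumption 2 holds. The following are equivalent.*

*(a) $F$ is attainable.*

*(b) For $\pi$-almost every $x$, $\Phi_b(\cdot|x)$ agrees near zero with the moment generating function of a probability law $\rho(\cdot|x)$.*

*(c) For $\pi$-almost every $x$ and every $k$, the matrix of derivatives $\big[\Phi_b^{(i+j)}(0|x)\big]_{0\le i,j\le k}$ is positive semidefinite.*

*Under every information structure that attains $F$, the law of $s_t-\bar s_t$ given $\mathcal G_t$ is $\rho(\cdot|X_t)$.*

**Remarks 2.**

(a) Since $\Phi_b'(0|x)=0$, the case $k=1$ is a conditional form of (5):

$$\Phi_b''(0|x)=\sum_{j\ge1}b^{2j}E[u_j^2-v(X_{j-1})\mid X_0=x]\ge0.\tag{7}$$

(b) Suppose $u_{t+1}$ is independent of $\mathcal G_t$ and $F$ does not depend on $x$. Then $k=2$ bounds the fourth cumulant:

$$\kappa_4(\varepsilon)-\kappa_4(u)\le2\,\frac{1+b^2}{1-b^2}\,(Eu_t^2-\bar v)^2 .$$

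(c) Suppose the predictors and fundamentals are jointly Gaussian and $\varepsilon_{t+1}$ is independent of the observed history. Then (4) splits a normal variable into independent summands, so $\varepsilon_t$ is normal by Cramér's theorem. With such fundamentals, independent non-normal errors are never exactly right.

**Assumption 3.** (Dynamics) One of the following holds.

(i) $\sup_x d_{TV}(P^j(x,\cdot),\pi)\to0$ as $j\to\infty$, and $\sup_xE[e^{\theta_0|\Delta f_1|}|X_0=x]<\infty$.

(ii) $X_{t+1}=\Gamma X_t+e_{t+1}$ in $\mathbb R^d$ and $\Delta f_t=\gamma'X_t$. The spectral radius of $\Gamma$ is below one, and the $e_t$ are i.i.d. with mean zero and a finite exponential moment. The map $x\mapsto M(\theta|x)$ is Lipschitz, uniformly over complex $\theta$ near zero.

**Remarks 3.**

(a) Case (i) covers random walk and regime switching fundamentals, and needs no continuity of the rule. Here $u_t=\Delta f_t+\psi_b(X_t)-\psi_b(X_{t-1})/b$, where $\psi_b=\sum_{j\ge1}b^jP^jg$ is bounded and converges uniformly as $b\to1$.

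(b) Case (ii) covers ARIMA fundamentals, with errors whose scale is a bounded Lipschitz function of $x$. Here $u_t=\gamma'(I-b\Gamma)^{-1}e_t$.

(c) In both cases $u_t$ converges in $L_2$, and the first bound in Assumption 2 holds uniformly in $b\ge1/2$ for small $\theta_0$.

**Theorem 2.** (Converse to the Engel–West theorem) *Suppose Assumptions 1–3 hold.*

*(a) If $\bar v<\sigma^2$, there is $c>0$ such that, for all $b$ close enough to one,*

$$\delta_b(F)\le e^{-c/(1-b)}.$$

*More precisely, some information structure carries an adapted process $\varepsilon^*_t$ with $\mathcal L(\varepsilon^*_{t+1}|\mathcal F_t)=F(\cdot|X_t)$ and $\|\varepsilon_t-\varepsilon_t^*\|_2\le e^{-c/(1-b)}$.*

*(b) For any value of $\bar v$,*

$$\lim_{b\to1}\delta_b(F)=\max\{\sqrt{\bar v}-\sigma,\,0\}.$$

*(c) Suppose Assumption 3(ii) holds with normal $e_t$, and $F$ is a single nondegenerate law with bounded support. Then $\delta_b(F)\ge e^{-C/(1-b)}$ for some $C$ and all $b\ge1/2$.*

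**Remarks 4.**

(a) In part (a), the fundamentals have exactly their prescribed law and (1) holds exactly. Only the match with the rule is approximate.

(b) The construction treats $Z_t$ as a stock of news about future fundamentals. In (3), news $\varepsilon_{t+1}$ flows into the stock and realized fundamentals $u_{t+1}$ flow out. When $\bar v<\sigma^2$, the stock has variance of order $N$. It can then absorb almost any difference in shape between the two flows.

The predictors in Wu's application are of the form $f_t-s_t$, whose law depends on the information structure. The last theorem allows for this. Here time starts at zero, and $\mathcal F_t\supset\mathcal G_t$ may be any filtration, not necessarily stationary.

**Assumption 4.** (History-dependent rules) The law $F_t$ is a measurable function of $(X_j)_{j\le t}$ and $(s_j-f_j)_{0\le j\le t}$. It has mean zero and variance $v_t$. There are $p>2$, $K<\infty$ and $v^*<\sigma^2$ such that, along every history and for all $t$ and $n$,

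$$\int|\varepsilon|^pF_t(d\varepsilon)\le K,\qquad v_t+\dots+v_{t+n-1}\le nv^*+K.$$

**Theorem 3.** (Approximation of history-dependent rules) *Suppose Assumptions 1 and 4 hold, and let $\eta>0$.*

*(a) For each $b$ close enough to one there is a filtration with*

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,d_{TV}\big(\mathcal L(\varepsilon_{t+1}|\mathcal F_t),F_t\big)\le\eta.\tag{8}$$

*(b) If $F_t$ depends only on $(X_j)_{j\le t}$, a single filtration satisfies (8) for all $b$ close enough to one, with the Lévy distance in place of $d_{TV}$.*

**Remark 5.** Theorem 3 is weaker than Theorem 2(a). It has no rate, and it permits large errors on a small fraction of dates. Part (b) holds information fixed as $b\to1$, as Engel and West do.

## APPLICATION

Under Assumption 1.1 the mean ergodic theorem gives $(1-b)\|U_t\|_2\to0$. Since $\|s_t-f_t\|_2\le\|U_t\|_2$, the predictable term in (2) vanishes as $b\to1$, uniformly over information structures. This is the Engel–West effect. Intervals behave differently.

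Run the predictors from $X_0=x$. Given their path, draw independent errors with laws $F(\cdot|X_0),\dots,F(\cdot|X_{h-1})$. Let $H_h(\cdot|x)$ be the law of their sum.

**Corollary 1.** (Forecasts at a fixed horizon) *Suppose Assumptions 1–3 hold and $0<\bar v<\sigma^2$. The information structures of Theorem 2(a) can be chosen so that the following hold for every fixed $h$ as $b\to1$.*

*(a) The mean squared error of the best forecast of $s_{t+h}$ given $\mathcal F_t$, divided by that of the no-change forecast, tends to one.*

*(b) The Lévy distance between $\mathcal L(s_{t+h}-s_t|\mathcal F_t)$ and $H_h(\cdot|X_t)$ tends to zero in probability. The same holds when conditioning on $X_t$ alone. The unconditional law converges to $\int H_h(\cdot|x)\pi(dx)$.*

Call the equal-tailed interval from the unconditional law of $s_{t+1}-s_t$ the *random walk interval*. It is the population version of Wu's benchmark.

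**Corollary 2.** (The puzzle need not extend to intervals) *Let $X_t=\Delta f_t$ be i.i.d. $N(0,\sigma^2)$. Fix a coverage level $\alpha\in(0,1)$ and any $\lambda\in(0,1)$. There are information structures for which, as $b\to1$, the mean squared error ratio in Corollary 1(a) tends to one, while*

$$\frac{E\big[\text{length of the one-step equal-tailed interval given }X_t\big]}{\text{length of the random walk interval}}\longrightarrow\lambda.$$

Large gains also occur with normal errors. Let $F(\cdot|x)$ be $N(0,\sigma^2)$ when $x$ is in its top quintile, and degenerate at zero otherwise. For 90% intervals the limiting ratio is $0.2\times1.645/0.674\approx0.49$.

## CONCLUSION

Under exponential moment conditions, one function decides whether a rule based on the predictors is compatible with the present value model. Under the dynamics of Assumption 3, every mean-zero rule strictly inside the variance bound is compatible up to an exponentially small error. This gives a precise justification for pairing a structural point forecast with an otherwise unrestricted error distribution. It also shows that shorter intervals and unimproved point forecasts can come from the same rational expectations model.

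The results concern population distributions and a constant discount factor. The constant $c$ is not computed, and the information structures are not claimed to describe actual markets. An exact characterization for rules that depend on past exchange rates remains open.

## APPENDIX

The constants $c,C>0$ may change from line to line. They do not depend on $x$, nor, outside the proof of Theorem 1, on $b\ge1/2$.

By convexity, Assumption 2 gives $E[e^{p|u_1|}|X_0=x]\le1+Kp/\theta_0$ for $0\le p\le\theta_0$. Successive conditioning yields

$$E\Big[\exp\Big(p\sum_{j\ge1}b^j|u_j|\Big)\Bigm|X_0=x\Big]\le e^{CNp}.\tag{9}$$

Choose $r\le\theta_0/2$ so small that $|M(\theta|x)-1|\le C|\theta|^2\le1/2$ for $|\theta|\le r$. By (9) and dominated convergence, the expectations of the partial products in (6) converge boundedly on this disc. Hence $\Phi_b$ is analytic there and $|\Phi_b|\le e^{CN}$. The Markov property gives

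$$\Phi_b(\theta|x)\,M(b\theta|x)=E\big[e^{b\theta u_1}\Phi_b(b\theta|X_1)\mid X_0=x\big].\tag{10}$$

### Proof of Theorem 1

Given a probability kernel $\rho(\cdot|x)$, define two laws that correspond to the two sides of (3):

- $A_x$ is the law of $\zeta/b+\varepsilon^*$, where $\zeta\sim\rho(\cdot|x)$ and $\varepsilon^*\sim F(\cdot|x)$ are independent.
- $B_x$ is the law of $u(x,X')+\zeta'$, where $X'\sim P(x,\cdot)$ and then $\zeta'\sim\rho(\cdot|X')$.

**Lemma 1.** *Suppose Assumption 2 holds and $\iint z^2\rho(dz|x)\pi(dx)<\infty$. There is an information structure with adapted processes $\varepsilon_t^*$, $y_t$ and $y_t'$ such that:*

1. *$\mathcal L(\varepsilon^*_{t+1}|\mathcal F_t)=F(\cdot|X_t)$.*
2. *Given $X_t=x$, the pair $(y_{t+1},y'_{t+1})$ is a maximal coupling of $A_x$ and $B_x$.*
3. *$\|\varepsilon_t-\varepsilon_t^*\|_2\le(1+2N/b)\,\|y_t'-y_t\|_2$.*

*(a) implies (b).* Take a structure that attains $F$. For real $|\theta|\le r$, put $\phi_t(\theta)=E[e^{\theta Z_t}|\mathcal G_t]$. Since $E[Z_t|\mathcal G_t]=0$, Jensen's inequality, (4) and (9) give $1\le\phi_t(\theta)\le e^{CN|\theta|}$. Multiply (3) by $b\theta$, exponentiate, and condition on $\mathcal G_t$:

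$$\phi_t(\theta)M(b\theta|X_t)=E[e^{b\theta u_{t+1}}\phi_{t+1}(b\theta)\mid\mathcal G_t].$$

Iterate this $n$ times. As $n\to\infty$, $\phi_{t+n}(b^n\theta)\to1$ uniformly, so $\phi_t(\theta)=\Phi_b(\theta|X_t)$ almost surely. Taking rational $\theta$ and using continuity proves (b) and the final assertion of the theorem.

*(b) implies (a).* By (10), $A_x$ and $B_x$ have the same moment generating function near zero for almost every $x$. Hence $A_x=B_x$. Lemma 1 then gives $y_t'=y_t$ and $\varepsilon_t=\varepsilon_t^*$.

*(b) is equivalent to (c).* By Hamburger's theorem, a sequence is the moment sequence of a measure on $\mathbb R$ exactly when all its Hankel matrices are positive semidefinite. Because $\Phi_b$ is analytic, a measure with moments $\Phi_b^{(k)}(0|x)$ has an exponential moment and generating function $\Phi_b(\cdot|x)$. It is therefore determined by its moments and depends measurably on $x$. □

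### Proof of Lemma 1

Define a Markov chain $(X_t,\zeta_t)$ whose transition from $(x,\zeta)$ has three steps.

1. Draw $\varepsilon^*\sim F(\cdot|x)$ and put $y=\zeta/b+\varepsilon^*$.
2. Draw $y'$ from its conditional law given $y$ in the standard maximal coupling of $A_x$ and $B_x$.
3. Draw $(X',\zeta')$ from the law $P(x,dx')\rho(dz'|x')$ conditioned on $u(x,x')+z'=y'$.

These kernels can be chosen measurably because the spaces are Polish. Start the chain from $\pi(dx)\rho(dz|x)$.

Suppose that $\zeta_t$ has law $\rho(\cdot|X_t)$ given $X_0,\dots,X_t$. Under the same conditioning, $y_{t+1}$ has law $A_{X_t}$, so $y'_{t+1}$ has law $B_{X_t}$. Hence $(X_{t+1},\zeta_{t+1})$ has law $P(X_t,dx')\rho(dz'|x')$. By induction the chain is stationary, and $\{X_t\}$ alone is Markov with kernel $P$.

Extend the process to all integer times and take $I_t=(\zeta_t,\varepsilon_t^*)$. Claims 1 and 2 hold by construction.

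Put $w_t=y_t'-y_t$. Then

$$\zeta_t/b+\varepsilon^*_{t+1}+w_{t+1}=u_{t+1}+\zeta_{t+1}.\tag{11}$$

Solving forward gives $R_t=\zeta_t+\sum_{j\ge1}b^j(\varepsilon^*_{t+j}+w_{t+j})$. Conditioning on $\mathcal F_t$ removes the $\varepsilon^*$ terms, so $\|Z_t-\zeta_t\|_2\le N\|w_t\|_2$. Subtracting (11) from (3) proves claim 3. □

### Proof of Theorem 2

In Lemmas 2 and 3, Assumptions 1–3 hold and $\bar v<\sigma^2$. Put $V=N(\sigma^2-\bar v)/2$, and let $\varphi_V$ be the $N(0,V)$ density.

**Lemma 2.** *There are $r_1>0$ and sets $S_b$ with $\pi(S_b^c)\le Ce^{-cN^2}$ such that, for $x\in S_b$, $\Phi_b(\cdot|x)=e^\Lambda$ with $\Lambda$ analytic on $|\theta|\le r_1$. Uniformly over $x\in S_b$ and this disc,*

$$\Lambda(0)=\Lambda'(0)=0,\qquad\Lambda''(0)=V+o(N),\qquad|\Lambda^{(k)}(\theta)|\le CN\quad(k\le4).$$

**Lemma 3.** *For $b$ near one there are probability densities $\rho(\cdot|x)$, supported in $[-CN,CN]$, such that*

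$$\int d_{TV}(A_x,B_x)\,\pi(dx)\le e^{-cN},\qquad\int\|\rho(\cdot|x)-\varphi_V\|_1\,\pi(dx)\to0.$$

*Part (a).* Apply Lemma 1 to the densities of Lemma 3. The support bound and Assumption 2 give $\|y_t'-y_t\|_4\le CN$. By Hölder's inequality,

$$\|y_t'-y_t\|_2\le CN\,\Pr(y_t'\ne y_t)^{1/4}\le CNe^{-cN}.$$

Claim 3 of Lemma 1 gives the result.

*Part (b).* The $W_2$ distance between centered laws is at least the difference of their standard deviations. Minkowski's inequality and (5) therefore give $\delta_b(F)\ge\sqrt{\bar v}-\|u_t\|_2$, and the right side tends to $\sqrt{\bar v}-\sigma$.

For the upper bound when $\bar v\ge\sigma^2$, multiply the errors by a positive $\lambda<\sigma/\sqrt{\bar v}$. Part (a) applies to the scaled rule, so $\limsup\delta_b(F)\le(1-\lambda)\sqrt{\bar v}$. Let $\lambda\uparrow\sigma/\sqrt{\bar v}$.

*Part (c).* Take any information structure, and let $\delta$ be the distance it achieves. Using independent auxiliary uniforms, form the randomized probability integral transform of $\varepsilon_{t+1}$ given $\mathcal F_t$. Apply $F^{-1}$ to it to obtain $\varepsilon^*_{t+1}$. Then $\varepsilon_1^*,\varepsilon_2^*,\dots$ are i.i.d. with law $F$ and independent of $Z_0$, and $\|\varepsilon_t-\varepsilon_t^*\|_2=\delta$. By (4), the variable $R^*=Z_0+\sum_{j\ge1}b^j\varepsilon_j^*$ satisfies $\|R_0-R^*\|_2\le N\delta$.

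The function $M$ is entire and of exponential type. If it had no zeros, Hadamard's theorem would give $M(\theta)=e^{a\theta}$, and $F$ would be degenerate. So $M(\theta^*)=0$ for some complex $\theta^*$. Put $\theta=\theta^*/b$ and $p=\operatorname{Re}\theta$.

Independence gives $Ee^{\theta R^*}=0$. Since $R_0$ is centered normal with variance at most $CN$, we have $|Ee^{\theta R_0}|\ge e^{-CN}$. Hence

$$e^{-CN}\le E|e^{\theta R_0}-e^{\theta R^*}|\le|\theta|\,N\delta\,\big(\|e^{pR_0}\|_2+\|e^{pR^*}\|_2\big).$$

Jensen's inequality gives $\|e^{pZ_0}\|_2\le\|e^{pR_0}\|_2\le e^{CN}$, and $|R^*-Z_0|\le CN$. The right side is thus at most $\delta e^{CN}$, which proves (c). □

### Proof of Lemma 2

Define the operator

$$L_\theta k(x)=E[e^{\theta u_1}k(X_1)|X_0=x]\,/\,M(\theta|x).$$

Then $\Phi_b(\theta|\cdot)$ is the limit of $L_{b\theta}L_{b^2\theta}\cdots L_{b^n\theta}1$. The first step is to show that these functions have no zeros in $|\theta|\le r$ along a subsequence of $n$, after reducing $r$ by a factor independent of $b$.

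*Case (i).* On bounded functions, $\|L_\theta-P\|\le Cr$. Choose $m$ such that $\|P^mk-\pi k\|_\infty\le\|k\|_\infty/4$ for all bounded $k$. Let $\mathcal K$ consist of the nonzero multiples of functions $1+k$ with $\|k\|_\infty\le1/4$.

A product of $m$ of the operators sends such a $1+k$ to $1+\pi k+k'$, with $\|k'\|_\infty\le1/16+Cr\le3/16$ for small $r$. Since $|1+\pi k|\ge3/4$, the image lies in $\mathcal K$. This class contains the constant 1, and its members never vanish.

*Case (ii).* Choose a norm in which $\Gamma$ contracts by a factor $\beta<1$. Choose $\eta>0$ with $\beta'\equiv\beta(1+\eta)/(1-\eta)<1$. Since $|u_1|\le C|e_1|$, there are $\ell,r>0$ with $E\exp(r|u_1|+\ell|e_1|)\le1+\eta$. Let $\mathcal K$ consist of the functions $e^\omega$, where $\omega$ is complex valued and $\ell$-Lipschitz.

For $k\in\mathcal K$, put $J(x)=E[e^{\theta u_1}k(\Gamma x+e_1)]$. Then $|J(x)/k(\Gamma x)-1|\le\eta$ and

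$$\left|\frac{J(x')}{J(x)}-1\right|\le\frac{1+\eta}{1-\eta}\big(e^{\beta\ell|x-x'|}-1\big).$$

So $J$ has a logarithm that is $\beta'\ell$-Lipschitz. Because $M(0|x)=1$, Assumption 3(ii) and the Schwarz lemma show that $\log M(\theta|\cdot)$ is $Cr$-Lipschitz. Reduce $r$ until $\beta'\ell+Cr\le\ell$. Then $L_\theta$ maps $\mathcal K$ into itself.

*Bounds on $\Lambda$.* In both cases, Hurwitz's theorem and $\Phi_b(0|x)=1$ show that $\Phi_b(\cdot|x)$ has no zeros in $|\theta|<r$. Let $\Lambda$ be its logarithm with $\Lambda(0)=0$. Since $\operatorname{Re}\Lambda\le CN$, the Borel–Carathéodory inequality and Cauchy's estimates give the derivative bounds on $|\theta|\le r_1\equiv r/4$.

Next, $\Lambda'(0)=0$ and $\Lambda''(0)$ equals the sum in (7). In case (i), the function $x\mapsto E[u_1^2|X_0=x]-v(x)$ is bounded uniformly in $b$, and $P^j$ converges geometrically. So for all $x$,

$$\Lambda''(0)=\frac{b^2}{1-b^2}(Eu_1^2-\bar v)+O(1)=V+o(N).$$

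Take $S_b$ to be the whole space.

In case (ii), $E[u_j^2|X_0]$ is constant, and $v$ is bounded and Lipschitz by Cauchy's estimate. Hence $|P^jv(x)-\bar v|\le C\min\{1,\beta^j(1+|x|)\}$. On $S_b=\{|x|\le N^2\}$ the same formula holds with remainder $O(\log N)$. Finally, $\pi(S_b^c)\le Ce^{-cN^2}$ because $X_0$ has an exponential moment. □

### Proof of Lemma 3

By Lemma 2, fix $\xi_0\in(0,r_1/5)$ such that $|\Lambda''(\theta)-V|\le V/10$ for $|\theta|\le5\xi_0$, $x\in S_b$ and $b$ near one. On this disc, Taylor's formula gives

$$\operatorname{Re}\Lambda(p+i\xi)\le V(0.55p^2-0.45\xi^2).\tag{12}$$

Let $\chi$ be smooth and even, equal to one on $[-\xi_0,\xi_0]$, and zero outside $[-2\xi_0,2\xi_0]$. For every $x$, define the real function

$$\tilde\rho(z|x)=\frac1{2\pi}\int\chi(\xi)\Phi_b(i\xi|x)e^{-i\xi z}\,d\xi.$$

It integrates to one. The standard Fourier inequality

$$\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)\tag{13}$$

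shows that $\|\tilde\rho(\cdot|x)\|_1\le e^{CN}$ for all $x$.

*Step 1: $\tilde\rho$ is almost nonnegative.* Let $x\in S_b$. Take a real $p$ with $|p|\le\xi_0/2$ and $pz\ge0$. Discard the range $|\xi|>\xi_0$, and move the remaining contour to the line $\operatorname{Re}\theta=p$. By (12), the discarded range and the two horizontal segments contribute $O(e^{-cN})$, uniformly in $z$. Thus

$$\tilde\rho(z|x)=\frac1{2\pi}\int_{-\xi_0}^{\xi_0}e^{\Lambda(p+i\xi)-(p+i\xi)z}\,d\xi+O(e^{-cN}).\tag{14}$$

Suppose first that $|z|\le0.4V\xi_0$. Since $\Lambda''\ge0.9V$ on the real segment, an admissible $p$ solves $\Lambda'(p)=z$. The integral in (14) is then the positive number $e^{\Lambda(p)-pz}$ times

$$\int_{-\xi_0}^{\xi_0}\exp\{\Lambda(p+i\xi)-\Lambda(p)-i\xi\Lambda'(p)\}\,d\xi.$$

The exponent is $-\Lambda''(p)\xi^2/2+O(N|\xi|^3)$, and its real part is at most $-0.45V\xi^2$. The last integral is real by symmetry and equals $\sqrt{2\pi/\Lambda''(p)}+O(1/N)$. This is positive for large $N$. Hence $\tilde\rho(z|x)\ge-Ce^{-cN}$.

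Suppose next that $|z|>0.4V\xi_0$, and take $|p|=\xi_0/2$. By (12), the real part of the exponent in (14) is at most $(0.1375-0.2)V\xi_0^2$. So $|\tilde\rho(z|x)|\le Ce^{-cN}$. Four integrations by parts in the definition also give $|\tilde\rho(z|x)|\le CN^4z^{-4}$. The geometric mean of these two bounds has an exponentially small integral over this range.

For $x\in S_b$, let $\rho(\cdot|x)$ be the normalized positive part of $\tilde\rho(\cdot|x)$ on $|z|\le0.4V\xi_0$. For other $x$, let it be uniform on $[-1,1]$. Since $e^{CN}\pi(S_b^c)$ is negligible,

$$\int\|\rho(\cdot|x)-\tilde\rho(\cdot|x)\|_1\,\pi(dx)\le e^{-cN}.\tag{15}$$

*Step 2: approximate balance.* Form signed measures $\tilde A_x$ and $\tilde B_x$ by using $\tilde\rho$ in place of $\rho$. By (10), the Fourier transform of $\tilde A_x-\tilde B_x$ is

$$\{\chi(\xi/b)-\chi(\xi)\}\,\Phi_b(i\xi/b|x)\,M(i\xi|x).$$

It vanishes unless $\xi_0\le|\xi|/b\le4\xi_0$. For $x\in S_b$, both it and its derivative are $O(e^{-cN})$ by (12). For other $x$ they are at most $e^{CN}$. By (13), $\int\|\tilde A_x-\tilde B_x\|_1\pi(dx)\le e^{-cN}$.

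The averages of $\|A_x-\tilde A_x\|_1$ and $\|B_x-\tilde B_x\|_1$ are each bounded by (15), using $\pi P=\pi$ for the second. This proves the first claim.

*Step 3: normal approximation.* Uniformly on $S_b$, $\Lambda(i\xi/\sqrt V)\to-\xi^2/2$ for each $\xi$. Inequality (12) provides domination, so $\sqrt V\sup_z|\tilde\rho(z|x)-\varphi_V(z)|\to0$. By Step 1 the same holds for $\rho$. Scheffé's lemma, applied after rescaling by $\sqrt V$, gives the second claim. □

### Proof of Theorem 3

The proof uses the following form of Skorokhod embedding (Azéma and Yor, 1979). For a centered law with finite variance, Brownian motion has a stopping time, depending measurably on the law, at which it has that law. The mean of the stopping time is the variance of the law. By the Burkholder–Davis–Gundy and Doob inequalities, its moment of order $p/2$ is at most a constant times the $p$th absolute moment of the law. After a time change, the same holds for any continuous martingale with unbounded quadratic variation, with quadratic variation in place of time.

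*A continuous flow of information.* Let $W$ be a Brownian motion independent of $\mathcal G_0$. Realize $X_j$, $j\ge1$, as a fixed function of $X_{j-1}$ and $W_j-W_{j-1}$. Let $\mathcal H_a$ be the augmented filtration generated by $\mathcal G_0$ and by $W$ up to time $a$. Its martingales are continuous. Define

$$Y_a=\sum_{i=1}^{j-1}b^iu_i+b^jE[u_j|\mathcal H_a],\qquad j-1\le a\le j.$$

Suppose $\mathcal F_t=\mathcal H_{\tau_t}$ for nondecreasing bounded stopping times $\tau_t\ge t$. Optional sampling and (4) give $Y_{\tau_t}=Y_t+b^tZ_t$. By (3),

$$Y_{\tau_{t+1}}-Y_{\tau_t}=b^{t+1}\varepsilon_{t+1}.\tag{16}$$

Put $q_j=b^{-2j}(\langle Y\rangle_j-\langle Y\rangle_{j-1})$. This sequence is stationary. By Assumption 1.2, it converges in $L_1$ as $b\to1$ to the sequence $q_j^1$ built from $u_j^1$. Also $E[q_j^1|\mathcal H_{j-1}]=E[(u_j^1)^2|X_{j-1}]$. The ergodic theorem and the $L_1$ law of large numbers for uniformly integrable martingale differences give

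$$\frac1n\sum_{j=k+1}^{k+n}q_j\to\sigma^2\quad\text{in }L_1\text{, uniformly in }k,\tag{17}$$

as $n\to\infty$ and $b\to1$.

*Part (a).* Divide time into blocks of length $n=\lceil\sqrt N\rceil$. For a block starting at $t_0$, put $a_0=t_0+n$ and $a_1=t_0+2n$. Let $\tilde Y$ follow $Y$ until $a_1$ and an independent Brownian motion afterwards.

Set $\tilde\tau_{t_0}=a_0$. For $t=t_0,\dots,t_0+n-2$, use the embedding to choose $\tilde\tau_{t+1}$ so that

$$\varepsilon^*_{t+1}\equiv b^{-(t+1)}(\tilde Y_{\tilde\tau_{t+1}}-\tilde Y_{\tilde\tau_t})$$

has conditional law $F_t$. Put $\tau_t=\min(\tilde\tau_t,a_1)$. The recursion is well defined because the arguments of $F_t$ are $\mathcal H_{\tau_t}$-measurable. The next block starts with $\tau_{t_0+n}=a_1$, so the times are nondecreasing and $\tau_t\ge t$.

Write $b^{2(t+1)}Q_t$ for the quadratic variation used at step $t$. The variable $Q_t$ has conditional mean $v_t$ and a uniformly bounded moment of order $p/2>1$. By Assumption 4, the sum over a block satisfies $\sum Q_t\le nv^*+o_p(n)$, uniformly over blocks.

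If some $\tilde\tau_t$ in the block exceeds $a_1$, then

$$\sum Q_t\ge b^{4n}\sum_{j=a_0+1}^{a_1}q_j.$$

Since $b^{4n}\to1$ and $v^*<\sigma^2$, (17) shows that this event has probability $o(1)$, uniformly over blocks. Outside it, (16) gives $\varepsilon_{t+1}=\varepsilon^*_{t+1}$ at every date of the block but the last. The left side of (8) is therefore at most $1/n+o(1)$.

*Part (b).* Run the same construction with $b=1$, using the martingale $Y^1$ built from $u_j^1$. Fix $n$ so large that the increments $\varepsilon^1_{t+1}=Y^1_{\tau_{t+1}}-Y^1_{\tau_t}$ satisfy (8) with $\eta/2$. This filtration does not depend on $b$.

We have $t\le\tau_t\le\tau_{t+1}\le t+2n$. By (16) and orthogonality of martingale increments,

$$E(\varepsilon_{t+1}-\varepsilon^1_{t+1})^2\le\sum_{j=1}^{2n}E(b^{j-1}u_1-u_1^1)^2\to0$$

as $b\to1$, uniformly in $t$. The Lévy distance is at most $d_{TV}$, and also at most the cube root of the mean squared difference in any coupling. The claim follows. □

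### Proof of Corollary 1

Use the structures given by Lemmas 1 and 3. By (2), Theorem 2(a) and $(1-b)\|U_t\|_2\to0$,

$$\Big\|s_{t+h}-s_t-\sum_{j=1}^h\varepsilon^*_{t+j}\Big\|_2\to0.\tag{18}$$

The sum has mean zero given $\mathcal F_t$ and variance $h\bar v>0$. This proves (a).

For (b), the triple $(X_t,X_{t+1},y'_{t+1})$ has density $\rho(y-u(x,x')|x')$ with respect to $\pi(dx)P(x,dx')dy$. By Lemma 3 and the bound $\|\varphi_V(\cdot-u)-\varphi_V\|_1\le|u|/\sqrt V$, this density is within $o(1)$ of $\varphi_V(y)$ in $L_1$. So the law of $X_{t+1}$ given $(X_t,y'_{t+1})$ is on average within $o(1)$ of $P(X_t,\cdot)$ in total variation.

By construction, $X_{t+1}$ depends on $\mathcal F_t$ and $\varepsilon^*_{t+1}$ only through $(X_t,y'_{t+1})$. Therefore

$$E\,d_{TV}\big(\mathcal L(\varepsilon^*_{t+1},X_{t+1}|\mathcal F_t),\;F(\cdot|X_t)\otimes P(X_t,\cdot)\big)\to0.$$

Coupling successively over $h$ steps shows that $\mathcal L(\sum_{j=1}^h\varepsilon^*_{t+j}|\mathcal F_t)$ approaches $H_h(\cdot|X_t)$ in expected total variation. Averaging gives the same conclusion given $X_t$, and the corresponding unconditional limit. Together with (18), this proves (b). □

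### Proof of Corollary 2

Take a set $S$ with $\pi(S)=\lambda$. Choose $p_0>0$ with

$$p_0<1-\alpha<\bar p\equiv\lambda+(1-\lambda)p_0.$$

Put $p(x)=1$ on $S$ and $p(x)=p_0$ elsewhere. Let $F(\cdot|x)$ place mass $p(x)/2$ on each of $\pm\sigma$ and the rest on zero. Assumptions 1, 2 and 3(i) hold, and $\bar v=\bar p\sigma^2<\sigma^2$.

The equal-tailed interval of $F(\cdot|x)$ has length $2\sigma$ on $S$ and length zero elsewhere. That of the mixture $\int F(\cdot|x)\pi(dx)$ has length $2\sigma$. All the quantiles involved are unique, so Corollary 1(b) gives convergence of the endpoints in probability. By Chebyshev's inequality the conditional endpoints are bounded in $L_2$, so the expected lengths converge as well. Their ratio tends to $\lambda$, and Corollary 1(a) gives the statement on mean squared errors. □
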